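# Preference-Based Reward Learning under Partial Observability with Better-Informed Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what preference-based reward learning recovers in a POMDP when the annotator knows more than the learner's belief filter. Zolnouri and Cayci (2026) fit a Bradley–Terry model to accumulated filter beliefs and assume that the annotator scores trajectories in the same way. We allow any additive score that has the correct expectation under every policy, such as that of an annotator who sees the latent state or judges in hindsight. For long comparisons and tabular rewards, we prove a dichotomy. If the logged actions are i.i.d., the learned reward may be wrong, but it ranks policies correctly. For **every other** positive finite-memory logging policy, there is an arbitrarily well-mixing POMDP in which the estimator, given the exact dynamics, learns the **negative** of the true reward. For general linear classes, we determine the exact worst-case bias. We then modify the features so that this bias disappears for all such annotators at once. With $N$ comparisons of length $T$ and dynamics error $\delta$, the reward direction is recovered with error $\widetilde O(N^{-1/2}+T^{-1/2})+O(\delta)$, without knowing the annotator's information or noise model.

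## 1 Introduction

Reinforcement learning from human feedback fits a reward to comparisons between trajectories and then optimizes a policy against it. Under partial observability, the learner cannot evaluate a latent-state reward along a trajectory. Zolnouri and Cayci (2026), henceforth ZC, therefore evaluate it on filter beliefs and bound the effect of computing those beliefs with inexact dynamics. Their labels follow a Bradley–Terry model in the exact filter features.

In their motivating application, however, the latent state consists of the user's goals and reactions, which the user knows. Even an outside annotator reads the whole trajectory and can reinterpret early steps in the light of later ones. The belief-MDP reduction (Åström, 1965) makes this extra information irrelevant to *expected* returns, but a comparison concerns two *realized* returns. This raises a question: **does the belief-MDP reduction preserve what is learned from preferences?**

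The annotator's score and the filter's score typically differ by order $\sqrt T$, which is also the size of the signal. Perturbation bounds are therefore uninformative. We instead split the filter's score into a martingale driven by actions, called *skill*, and one driven by observations, called *luck*. Unbiased annotators agree on skill and can disagree arbitrarily on luck. The outcome depends on whether the fit can absorb this disagreement without changing the ranking of policies.

**Contributions.**

- **The long-horizon limit of the estimator.** For any monotone label noise, the constrained Bradley–Terry estimator converges in direction to a least-squares projection, with constants independent of $T$ (Theorem 4.2).
- **An exact criterion for robustness.** One coefficient, determined by the law of unlabeled trajectories, gives the worst-case bias. Either every unbiased annotator yields the right policy ranking, or some unbiased annotator reverses it (Theorem 5.1).
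- **A characterization of safe logging.** For tabular rewards, i.i.d. logging is safe in every POMDP and no other positive finite-memory logging policy is. The counterexamples use an annotator who simply reports the true return (Theorem 5.2).
- **Annotator-agnostic reward learning.** Skill features remove the bias under all these logging policies and tolerate inexact dynamics (Theorem 6.1).

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 identifies the limit of the estimator, Section 5 determines when that limit is safe, and Section 6 gives the modified estimator. Complete proofs are in the appendices.

## 2 Related Work

The question connects three lines of work: misspecified preference learning, return decompositions, and regression with an unknown link.

Zhu et al. (2023) and ZC analyze correctly specified Bradley–Terry labels, with curvature constants exponential in the range of the return. Hong et al. (2023) and Ren and Xie (2026) allow misspecification and charge for its size. Pukdee et al. (2026) describe the misspecified limit as a KL projection. Here the misspecification does not vanish, and we determine when its effect on policies does.

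Lang et al. (2024) study an annotator who sees *less* than the learner. They also observe that a Bayesian annotator's scores have the correct policy values. We show that this property does not suffice once a filter-based reward is fitted. Siththaranjan et al. (2024) show that context hidden from the learner leads to Borda aggregation. Knox et al. (2024) and Marklund and Van Roy (2024) study confusion between return-based and advantage-based choice models in fully observed MDPs.

The skill–luck decomposition and its terminology are due to Pan and Schölkopf (2024) for MDPs; we apply it to the belief process. Regressing observed returns on action-centered features underlies g-estimation (Robins, 1994), the episodic natural actor-critic (Peters and Schaal, 2008) and direct advantage estimation (Pan et al., 2022). Brillinger (1982) and Li and Duan (1989) showed that a wrong link preserves the regression direction for Gaussian covariates. In our setting, the horizon supplies approximate Gaussianity. To our knowledge, the criterion and dichotomy of Section 5 and the guarantee of Section 6 are new.

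## 3 Setup and Preliminaries

### 3.1 POMDP model and logging

The state, observation and action sets $\mathbb S,\mathbb O,\mathbb A$ are finite, with $|\mathbb O|,|\mathbb A|\ge2$. We have $s_0\sim\nu_0$, and for $t\ge1$, $s_t\sim P(\cdot\mid s_{t-1},a_{t-1})$ and $o_t\sim\Phi(\cdot\mid s_t)$. Let $\mathcal F_t^-$ be the observable history through $o_t$, and $\mathcal F_t$ the history through $a_t$. The belief $b_t$ is the law of $s_t$ given $\mathcal F_t^-$.

**Assumption 3.1 (Positivity and finite-memory logging).** All entries of $\nu_0,P,\Phi$ are positive. For some $k\ge1$, actions are logged according to
$$a_t\sim\pi_0(\cdot\mid\xi_{t-1},o_t)>0,\qquad \xi_t=(o_{t-k+1},a_{t-k+1},\dots,o_t,a_t).$$
The initial window $\xi_0$, which includes $a_0$, is fixed.

The log-linear and neural-softmax kernels of ZC are positive. We do not need their Dobrushin condition $\alpha:=(1-\kappa_P)(4-3\kappa_\Phi)<1$, where $\kappa_P,\kappa_\Phi$ are the minimal overlaps between rows of the two kernels.

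A *policy* $\pi$ is any randomized rule based on the observable history. Unmarked expectations refer to $\pi_0$. For a reward $r:\mathbb S\times\mathbb A\to\mathbb R$, the latent and filter returns are
$$R_T(r)=\sum_{t=0}^{T-1}r(s_t,a_t),\qquad F_T(r)=\sum_{t=0}^{T-1}\langle b_t,r(\cdot,a_t)\rangle .$$
We measure rewards by the seminorm
$$\|r\|_{\rm pol}=\limsup_{T\to\infty}\frac1T\sup_{\pi,\pi'}\big(\mathbb E^\pi R_T(r)-\mathbb E^{\pi'}R_T(r)\big),$$
and call $r$ *null* if $\|r\|_{\rm pol}=0$. Constants and shaping terms $V-PV$ are null (Ng et al., 1999). If $\|c\tilde r-r^\star\|_{\rm pol}\le\epsilon$ for some $c>0$, then optimizing $\tilde r$ loses at most $\epsilon$ in long-run average true reward.

### 3.2 Annotators and preference data

Write $\omega_t=(s_t,o_t,a_t)$ and let $\vartheta$ be the shift on two-sided sequences. A function $u$ is *Hölder* if, for some $K$ and $\varrho<1$, we have $|u|\le K$ and $|u(\omega)-u(\omega')|\le K\varrho^n$ whenever $\omega,\omega'$ agree on $[-n,n]$.

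An *additive statistic* is a sequence $U=(U_T)$ of functions of $\omega_{0:T}$ such that $|U_T-\sum_{t=0}^{T-1}u(\vartheta^t\omega)|\le K$ for some Hölder $u$ and all $T,\omega$. It is *observable* if $U_T$ is $\mathcal F_T^-$-measurable. For additive statistics, set
$$\Gamma(U,W)=\lim_{T\to\infty}T^{-1}\operatorname{Cov}(U_T,W_T),\qquad \sigma(U)=\Gamma(U,U)^{1/2}.$$

**Definition 3.2 (Faithful annotator).** An additive statistic $U$ is *faithful* for $r^\star$ if $\mathbb E^\pi[U_T-R_T(r^\star)]$ varies with $\pi$ by at most a constant independent of $T$.

Three examples are the *online* annotator $F_T(r^\star)$ of ZC, the *hindsight* annotator $\mathbb E[R_T(r^\star)\mid\mathcal F_T^-]$, and the *informed* annotator $R_T(r^\star)$. They are faithful because conditional laws of states given the history do not depend on the policy. Appendix A shows that they are additive.

**Assumption 3.3 (Preference data).** There are $N$ independent comparisons, each between two independent logged rollouts of length $T\ge2$. Given both rollouts, the label $y_i\in\{\pm1\}$ has mean $g(U_T^{(i,1)}-U_T^{(i,2)})$. Here $U$ is faithful for $r^\star$, and $g:\mathbb R\to[-1,1]$ is odd, nondecreasing and not identically zero.

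Bradley–Terry labels correspond to $g(x)=\tanh(x/2)$. The learner knows neither $U$ nor $g$.

Fix reward features $\phi:\mathbb S\times\mathbb A\to\mathbb R^d$, and put $r_\mu=\mu^\top\phi$ and $\mathcal V=\{r_\mu:\mu\in\mathbb R^d\}$. Given a vector $\Psi$ of $d$ observable additive statistics and a fixed radius $B>0$, define
$$\tilde\mu\in\operatorname*{arg\,min}_{\|\mu\|_2\le B}\ \frac1N\sum_{i=1}^N\log\big(1+e^{-y_i\mu^\top\Delta_i}\big),\qquad \Delta_i=\Psi_T^{(i,1)}-\Psi_T^{(i,2)}.\tag{1}$$
For $\Psi=F(\phi)$, this is the ZC estimator with exact dynamics.

Throughout,
$$\varepsilon_{N,T}=N^{-1/2}+T^{-1/2}\log^3T.$$
Constants $C$ may depend on the model, logging policy, features, annotator, $g$ and $B$, but never on $N$ or $T$.

## 4 Reward Estimation from Long Comparisons

### 4.1 Skill and luck

Let $\mathsf P_0$ be the transition operator of the primitive chain $(s_t,\xi_t)$ under logging. Let $\bar r$ be the stationary mean of $r$, and let $Q_r=\sum_{j\ge0}(\mathsf P_0^jr-\bar r)$. Then $r-\bar r=Q_r-\mathsf P_0Q_r$. Define
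$$q_t=\langle b_t,Q_r(\cdot,\xi_t)\rangle,\quad v_t=\mathbb E[q_t\mid\mathcal F_t^-],\quad m_t=q_t-v_t,\quad l_t=v_t-\mathbb E[v_t\mid\mathcal F_{t-1}].$$
These are fixed functions of the history, which we also evaluate under other policies. The *skill* and *luck* of $r$ are
$$M_T(r)=\sum_{t=1}^{T-1}m_t,\qquad L_T(r)=\sum_{t=1}^{T-1}l_t.$$
We call $r$ *luck-free* if $\sigma(L(r))=0$.

An *action martingale* is an additive statistic $H_T=\sum_{t=1}^{T-1}h_t$ whose increments are uniformly bounded, $\mathcal F_t$-measurable, and satisfy $\mathbb E[h_t\mid\mathcal F_t^-]=0$. Every $M(r)$ is one.

**Lemma 4.1 (Faithful annotators agree on skill).**

(a) $F_T(r)=T\bar r+M_T(r)+L_T(r)+O(1)$. Moreover, $\Gamma(M(r),L(r'))=0$, and $\mathbb E^\pi L_T(r)=0$ for every $\pi$.

(b) If $U$ is faithful for $r^\star$ and $H$ is an action martingale, then $\Gamma(H,U)=\Gamma(H,M(r^\star))$.

(c) A reward $r$ is null if and only if $\sigma(M(r))=0$, and $\|r\|_{\rm pol}\le C\sigma(M(r))$.

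**Proof sketch.** An action martingale is the score function of a perturbation of the logging policy. Covariance with it is therefore a policy gradient, and all faithful annotators have the same policy gradients. See Appendix A.

### 4.2 The limit of the estimator

**Theorem 4.2 (Long-horizon limit).** Under Assumptions 3.1 and 3.3, let $G=\Gamma(\Psi,\Psi)$ and let $\mu^\circ$ solve
$$G\mu^\circ=\Gamma(\Psi,U).\tag{2}$$
Suppose $G\mu^\circ\ne0$, and that either $\Psi=F(\phi)$ or $G\succ0$. Then, with $\|\mu\|_G^2=\mu^\top G\mu$,
$$\mathbb E\inf_{c>0}\|c\tilde\mu-\mu^\circ\|_G\le C\varepsilon_{N,T}.$$

Equation (2) is always solvable, by Cauchy–Schwarz. When $\Psi=F(\phi)$, we call $r^\circ=r_{\mu^\circ}$ the *projection* of $U$.

**Proof sketch.** An approximate Stein identity shows that the label term in the likelihood gradient is nearly parallel to $G\mu^\circ$. It also shows that the model term is nearly parallel to $G\mu$, uniformly in $\mu$. The first-order condition then aligns the two directions, so no curvature bound is needed. See Appendix B.

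## 5 When Filter Features Learn the Right Policy

In this section $\Psi=F(\phi)$. By Lemma 4.1, $G=G_M+G_L$, where $G_M$ and $G_L$ are the $\Gamma$-covariances of $M(\phi)$ and $L(\phi)$. Let $\lambda_j\in[0,1]$ be the eigenvalues of $G_M$ relative to $G$ on the range of $G$. Define the *leakage coefficient*
$$\Lambda=\max_j\sqrt{\lambda_j(1-\lambda_j)}\in[0,\tfrac12],$$
with $\Lambda=0$ if $G=0$.

**Theorem 5.1 (Exact worst-case bias).** Under Assumptions 3.1 and 3.3, the following hold.

(a) If $r^\star\in\mathcal V$, then
$$\sigma\big(M(r^\circ-r^\star)\big)\le\Lambda\,\sigma\big(U-F(r^\star)\big),$$
and no smaller constant is valid for all faithful $U$.

(b) $\Lambda=0$ if and only if every reward in $\mathcal V$ is the sum of a luck-free reward and a null reward, both in $\mathcal V$. In that case, for every non-null $r^\star\in\mathcal V$ and every faithful $U$,
$$\mathbb E\inf_{c>0}\|c\,r_{\tilde\mu}-r^\star\|_{\rm pol}\le C\varepsilon_{N,T}.\tag{3}$$

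(c) If $\Lambda>0$, there are a non-null $r^\star\in\mathcal V$ and a faithful $U$ with projection $-r^\star$. Consequently,
$$\mathbb E\inf_{c>0}\|c\,r_{\tilde\mu}+r^\star\|_{\rm pol}\le C\varepsilon_{N,T}.\tag{4}$$

The proof is in Appendix C. The annotator in (c) is constructed for the purpose. The next theorem obtains reversal from the two natural annotators.

**Theorem 5.2 (Only i.i.d. logging is safe).** Fix $\mathbb O$, $\mathbb A$ and a logging policy as in Assumption 3.1. Use tabular features, so that $\mathcal V$ contains all rewards.

(a) If $\pi_0(\cdot\mid\xi,o)$ does not depend on $(\xi,o)$, then $\Lambda=0$ in every positive POMDP. Hence (3) holds for every non-null reward and every faithful annotator.

(b) Otherwise, for every $\alpha_0>0$, there are a positive POMDP with $2^{k+1}|\mathbb O|$ states and $\alpha<\alpha_0$, and a non-null reward $r^\star$, such that both the informed and the hindsight annotator have projection $-r^\star$. Hence (4) holds for both, for every $g$ and $B$.

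**Proof sketch.** Under i.i.d. logging, the value of a history is linear in the belief, so a shaping term can absorb all luck. For any other logging policy, we construct a model in which no null reward can do so. We then append a hidden shift register that the filter always regards as uniform, but whose contents correlate with later observations. Rewarding its first bit adds luck of our choosing to the annotator's score. See Appendix D.

**Remark 5.3 (The source of the error).** The counterexamples have exact dynamics, a realizable reward, positive probability for every action, and annotators with correct policy values. The fit explains the annotator's luck by rewarding actions that the logger associates with lucky histories. More comparisons and longer rollouts both drive it toward the reversed ranking.

**Remark 5.4 (Wrong reward, right policy).** Part (a) holds for any $\mathcal V$ that contains $r^\star$ and the shaping terms $V-PV$. Under i.i.d. logging, adding $|\mathbb S|-1$ features therefore makes any realizable class safe. The reward itself is still not identified: for any null $r\in\mathcal V$, the annotator $F(r^\star)+L(r)$ is faithful for $r^\star$ and has projection $r^\star+r$.

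## 6 Annotator-Agnostic Learning with Inexact Dynamics

Suppose that the learner knows $\pi_0$ and has positive estimates $\tilde P,\tilde\Phi$. Let $\delta$ be the largest entry of $|\log(\tilde P/P)|$ and $|\log(\tilde\Phi/\Phi)|$. For the log-linear models of ZC with features of norm at most $B_0$, we have $\delta\le2B_0\|\Theta-\Theta^\star\|_2$, so their EM guarantee controls $\delta$.

**Algorithm 1 (Reward learning from skill features).**

1. Solve the Poisson equation for each coordinate of $\phi$ in the learned model, obtaining $\tilde Q_\phi$.
2. Run the learned filter $\tilde b_t$ along each rollout. Let $\tilde q_t(a)=\langle\tilde b_t,\tilde Q_\phi(\cdot,\xi_t)\rangle$, with the last action in $\xi_t$ replaced by $a$.
3. Compute (1) with
$$\Psi_T=\sum_{t=1}^{T-1}\Big(\tilde q_t(a_t)-\sum_a\pi_0(a\mid\xi_{t-1},o_t)\,\tilde q_t(a)\Big).$$

**Theorem 6.1 (Recovery for every faithful annotator).** Under Assumptions 3.1 and 3.3, let $r^\star=r_{\mu^\star}$ with $\mu^\star\ne0$, and suppose $G_M\succ0$. Then Algorithm 1 satisfies
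$$\mathbb E\inf_{c>0}\|c\tilde\mu-\mu^\star\|_2\le C\varepsilon_{N,T}+C'\delta .$$
Neither constant depends on the learned kernels, and $C'$ does not depend on $U$ or $g$.

The condition $G_M\succ0$ says that no nontrivial combination of features is null. It can be arranged by deleting features, which changes $r^\star$ only by a null reward.

**Proof sketch.** The centering uses only $\pi_0$. Thus $\Psi$ is an exact action martingale even when the learned dynamics are wrong, and Lemma 4.1(b) removes the annotator from (2). See Appendix E.

**Remark 6.2 (Comparison with the filter-feature guarantee).** The ZC bound requires the online annotator, the logistic link and $\alpha<1$. Its constants are exponential in $T$, and its mismatch term is the square root of the belief error. Theorem 6.1 removes the three requirements, has horizon-independent constants, and is linear in $\delta$. In exchange, it needs a known logging policy, has a term that vanishes only as $T$ grows, and does not recover the scale of the reward.

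## 7 Conclusion

The belief-MDP reduction preserves policy values, but it need not preserve what preferences teach. With tabular filter features and long comparisons, the learned policy ranking is guaranteed to be right exactly when logging is i.i.d. Under any other positive finite-memory logging policy, it can be reversed. Skill features recover the reward direction from every faithful annotator.

The constants are model-dependent, and we do not claim that the rate in $T$ is optimal. The reversal in Theorem 5.2 is exact, but its cost can be small, since Theorem 5.1(a) bounds it by the annotator's disagreement with the filter. Unknown logging policies and comparisons between rollouts of different policies remain open.

## References

- Åström, K. J. (1965). Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.* 10.
- Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. AMS* 85.
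- Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.
- Fang, X. (2016). A multivariate CLT for bounded decomposable random vectors with the best known rate. *J. Theoret. Probab.* 29. arXiv:1408.0508.
- Hong, J., Bhatia, K., Dragan, A. (2023). On the sensitivity of reward inference to misspecified human models. *ICLR*.
- Knox, W. B., et al. (2024). Learning optimal advantage from preferences and mistaking it for reward. *AAAI*.
- Lang, L., et al. (2024). When your AIs deceive you. *NeurIPS*. arXiv:2402.17747.
- Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17.
- Marklund, H., Van Roy, B. (2024). Choice between partial trajectories. arXiv:2410.22690.
- Ng, A., Harada, D., Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Pan, H.-R., Gürtler, N., Neitz, A., Schölkopf, B. (2022). Direct advantage estimation. *NeurIPS*.
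- Pan, H.-R., Schölkopf, B. (2024). Skill or luck? Return decomposition via advantage functions. *ICLR*. arXiv:2402.12874.
- Peters, J., Schaal, S. (2008). Natural actor-critic. *Neurocomputing* 71.
- Pukdee, R., Balcan, M.-F., Ravikumar, P. (2026). What does preference learning recover from pairwise comparison data? arXiv:2602.10286.
- Ren, X., Xie, T. (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* 23.
- Siththaranjan, A., Laidlaw, C., Hadfield-Menell, D. (2024). Distributional preference learning. *ICLR*.
- van der Vaart, A., Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Zhu, B., Jordan, M., Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.
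- Zolnouri, R., Cayci, S. (2026). Preference-based reward learning under partial observability with inexact dynamics. arXiv:2606.30271.

## A Technical Tools and Proof of Lemma 4.1

Below, $\varrho<1$ may change from line to line.

**Forgetting.** Hilbert's projective metric is
$$d_H(b,b')=\max_{s,s'}\log\frac{b(s)b'(s')}{b'(s)b(s')}.$$
A positive matrix has an image of finite diameter and contracts $d_H$ strictly (Birkhoff, 1957). Coordinatewise multiplication by a positive vector is an isometry. Hence the filter recursion and the backward smoothing recursion forget their initializations geometrically, along every history.

It follows that $F$, $M$, $L$ and the hindsight score are additive. It also follows that $m_t$ and $l_t$ are within $C\varrho^t$ of $m(\vartheta^t\omega)$ and $l(\vartheta^t\omega)$, for Hölder functions $m,l$ of the observable past.

**Independent seeds.** The order-$k$ chain $\omega$ has positive transition probabilities. It can therefore be driven by i.i.d. seeds, each of which, with a fixed positive probability, draws the next symbol uniformly without using the past. A *run* of $k$ such seeds erases the past. The probability that $n$ consecutive seeds contain no run is at most $C\varrho^n$.

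Two-sided seeds thus define a stationary version $\bar\omega$ of full support, which agrees with $\omega$ after the first run. For Hölder $u$,
$$u_t:=\mathbb E\big[u(\vartheta^t\bar\omega)\mid\text{seeds in }[t-n,t+n]\big]\quad\text{satisfies}\quad\|u(\vartheta^t\bar\omega)-u_t\|_{L^2}\le C\varrho^n.\tag{5}$$
Consequently, covariances decay geometrically, $\Gamma$ exists, and stationary sums have covariance $T\Gamma+O(1)$.

The quantities $\sigma(M)^2$ and $\sigma(L)^2$ are the stationary means of $m^2$ and $l^2$. Continuity and full support give
$$\sigma(M(r))=0\ \Rightarrow\ |m_t|\le C\varrho^t,\qquad \sigma(L(r))=0\ \Rightarrow\ |l_t|\le C\varrho^t\tag{6}$$
along every history.

**Proof of (a).** The Poisson equation gives
$$\mathbb E[v_{t+1}\mid\mathcal F_t]=\langle b_t,\mathsf P_0Q_r(\cdot,\xi_t)\rangle=q_t-\langle b_t,r(\cdot,a_t)\rangle+\bar r .$$
Summing yields
$$F_T(r)=T\bar r+M_T(r)+L_T(r)+q_0-\langle b_{T-1},\mathsf P_0Q_r(\cdot,\xi_{T-1})\rangle.\tag{7}$$
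Under logging, $l_1,m_1,l_2,m_2,\dots$ are martingale differences for $\mathcal F_1^-,\mathcal F_1,\mathcal F_2^-,\dots$. This proves orthogonality. The law of $o_t$ given $\mathcal F_{t-1}$ does not depend on the policy, so $\mathbb E^\pi l_t=0$.

**Proof of (b).** Put $W=U-M(r^\star)$. By (a) and faithfulness, $\mathbb E^\pi W_T-\mathbb EW_T=O(1)$ uniformly in $\pi$.

Fix $x\in(0,1]$ and set $\eta=x/\sqrt T$. For large $T$, multiplying the logging probabilities at times $1\le t<T$ by $1+\eta h_t$ defines a policy. Its likelihood ratio is $Z_{T-1}$, where $Z_t=\prod_{j\le t}(1+\eta h_j)$. Since $\mathbb EZ_t^2\le e^{Cx^2}$, orthogonality of martingale increments gives
$$\|Z_{T-1}-1-\eta H_T\|_{L^2}=\Big\|\eta\sum_t(Z_{t-1}-1)h_t\Big\|_{L^2}\le Cx^2 .$$
We also have $\operatorname{Cov}(Z_{T-1},W_T)=O(1)$. Dividing by $\sqrt T$ and letting $T\to\infty$ gives $x|\Gamma(H,W)|\le Cx^2\sigma(W)$. Now let $x\downarrow0$.

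**Proof of (c).** If $\sigma(M(r))=0$, then (6) and (a) show that $r$ is null.

Otherwise $m\not\equiv0$. For large $t$, $m_t^2$ is then bounded below whenever the most recent observations and actions form a certain finite word. Let $\pi$ multiply the logging probabilities by $1+\eta m_t$, for a fixed small $\eta>0$. Under $\pi$, that word has probability bounded below. Writing $m_t(a)$ for the value of $m_t$ when $a_t=a$, we get, for large $t$,
$$\mathbb E^\pi m_t=\eta\,\mathbb E^\pi\sum_a\pi_0(a\mid\xi_{t-1},o_t)\,m_t(a)^2\ge c>0.$$
Since $\mathbb Em_t=0$, part (a) shows that $r$ is not null.

The two seminorms thus have the same kernel on a finite-dimensional space, so they are equivalent. ∎

## B Proof of Theorem 4.2

For an additive statistic $W$ and two independent rollouts, write $\hat W=(W_T^{(1)}-W_T^{(2)})/\sqrt{2T}$. A *boundary variable* is a function of the first and last $K_0\log T$ steps of both rollouts, for a fixed $K_0$. Put $\epsilon_T=T^{-1/2}\log^3T$.

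We use the following case of Fang (2016, Theorem 2.1). Consider a sum of $T$ centered, $n$-dependent vectors in $\mathbb R^2$, each of norm at most $\beta$, and suppose the sum has identity covariance. Then its law is within $CT\beta^3n^2$ of the standard Gaussian, uniformly over convex sets.

**Lemma B.1 (Approximate Stein identity).** Let $W,D$ be additive statistics with $\sigma(D)>0$, and let $\varphi_D$ be the $\mathcal N(0,\sigma(D)^2)$ density. For every boundary variable $\tau\in[-\infty,\infty]$,
$$\big|\mathbb E[\hat W\,\mathbf 1\{\hat D>\tau\}]-\Gamma(W,D)\,\mathbb E\varphi_D(\tau)\big|\le C\epsilon_T .$$
The same holds with $\ge$ in place of $>$. The constant depends only on the chain, $K_0$, the Hölder and additivity constants, and a lower bound on $\sigma(D)$.

*Proof.* Take $n=\lceil K_1\log T\rceil$, with $K_1\ge K_0$ large enough that all errors $C\varrho^n$ above are at most $T^{-3}$. We may assume that $T$ is large.

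Define $W',D'$ from $\hat W,\hat D$ by using the approximations (5) and keeping only the terms with $3n<t<T-3n$. Define $\tau'$ from $\tau$ by restarting the chains at time $T-2n$ from a fixed configuration. Then $\tau'$ is independent of $(W',D')$. Outside an event of probability $C/T$,
$$\tau'=\tau,\qquad|\hat W-W'|+|\hat D-D'|\le\eta:=Cn/\sqrt T .$$

To make the covariance nondegenerate, add an independent sign divided by $\sqrt T$ to each summand of $W'$, and call the result $W''$. This does not change $\mathbb E[W'\mathbf 1\{D'>x\}]$. The pair $(W'',D')$ is a sum of centered, $2n$-dependent vectors of norm at most $C/\sqrt T$. Its covariance is within $Cn/\sqrt T$ of
$$\Sigma=\begin{pmatrix}\sigma(W)^2+1&\Gamma(W,D)\\ \Gamma(W,D)&\sigma(D)^2\end{pmatrix}\succ0 .$$
By Fang's theorem, its law is within $Cn^2/\sqrt T$ of $\mathcal N(0,\Sigma)$ on convex sets.

Apply Hoeffding's inequality to each residue class modulo $2n+1$, and combine the classes by Hölder's inequality. This shows that $W'$ and $W''$ are sub-Gaussian with variance proxy $Cn$. Truncating them at $Cn$ therefore changes the expectations below by $O(1/T)$.

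Integrating the probabilities of $\{\pm W''>w,\ D'>x\}$ over $0<w<Cn$ now gives, uniformly in $x$,
$$\mathbb E[W'\mathbf 1\{D'>x\}]=\Gamma(W,D)\varphi_D(x)+O(n^3/\sqrt T).$$
The main term is the corresponding Gaussian expectation. By independence, we may substitute $x=\tau'$.

It remains to remove the primes. The exceptional event costs $C/\sqrt T$ by Cauchy–Schwarz. Its complement costs at most
$$\eta+\mathbb E\big[|W'|\mathbf 1\{|D'-\tau'|\le\eta\}\big]\le Cn^3/\sqrt T,$$
by truncation and the convex-set bound. The argument for $\ge$ is identical. ∎

Put $X=\hat\Psi$, which has mean zero. A bounded nondecreasing function is a constant plus a positive mixture of indicators of open or closed half-lines. We apply Lemma B.1 coordinatewise to such mixtures.

**Step 1: The labels.** Since $\Gamma(\Psi,U)\ne0$, we have $\sigma(U)>0$. Hence
$$\mathbb E[Xy]=c_T\,G\mu^\circ+O(\epsilon_T),\qquad c_T=\int\varphi_U\big(z/\sqrt{2T}\big)\,dg(z)\ge c_1>0.\tag{8}$$
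The lower bound holds because $c_T$ is positive and nondecreasing in $T$.

**Step 2: The fitted model.** For $\|\mu\|_2\le B$, write $\mu=\mu_1+\mu_0$ with $\mu_1\in\operatorname{range}G$ and $\mu_0\in\ker G$.

If $G\succ0$, then $\mu_0=0$. If $\Psi=F(\phi)$, then $r_{\mu_0}$ has zero skill and luck variance. By (6), (7) and forgetting, $\mu_0^\top\Delta$ is then within $C/T$ of a boundary variable $\zeta$, uniformly in $\mu_0$.

Suppose $\mu_1\ne0$, and put $D=\mu_1^\top\Psi/\|\mu_1\|_2$. Then $\sigma(D)^2$ is at least the smallest positive eigenvalue of $G$. Up to $O(1/T)$,
$$\tanh(\mu^\top\Delta/2)=\tanh\big((\sqrt{2T}\|\mu_1\|_2\hat D+\zeta)/2\big).$$
The right side is $-1$ plus a mixture, of total mass $2$, of indicators $\mathbf 1\{\hat D>\tau\}$ with boundary thresholds. If $\mu_1=0$, the same representation holds with $\tau\in\{\pm\infty\}$ and any fixed nondegenerate $D$. Thus, uniformly in $\mu$,
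$$\mathbb E[X\tanh(\mu^\top\Delta/2)]=c(\mu)\,G\mu+O(\epsilon_T)\quad\text{for some }c(\mu)\ge0.\tag{9}$$

**Step 3: Sampling error.** The class $\{x\mapsto x_j\tanh(\beta^\top x):\beta\in\mathbb R^d\}$ is VC-subgraph, with index bounded in terms of $d$ and envelope $|x_j|$. For such a class, the expected uniform deviation of empirical means is at most $C_dN^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1). Since $\mathbb E\|X\|_2^2\le C$, the empirical versions of (8) and (9) have expected uniform error $CN^{-1/2}$.

**Step 4: The first-order condition.** Let $\mathcal L$ be the objective in (1). Then
$$\nabla\mathcal L(\mu)=\frac{\sqrt{2T}}{2N}\sum_iX_i\big(\tanh(\mu^\top\Delta_i/2)-y_i\big).$$
At $\tilde\mu$, either the gradient vanishes, or $\|\tilde\mu\|_2=B$ and the gradient is a negative multiple of $\tilde\mu$. In both cases, convexity gives
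$$B\|\nabla\mathcal L(\tilde\mu)\|_2=\langle\nabla\mathcal L(\tilde\mu),-\tilde\mu\rangle\le\mathcal L(0)-\mathcal L(\tilde\mu)\le\log2 .$$
Combining the four steps,
$$\mathbb E\|c(\tilde\mu)G\tilde\mu-c_TG\mu^\circ\|_2\le C\varepsilon_{N,T}.$$
Divide by $c_T\ge c_1$ and use $\|v\|_G\le C\|Gv\|_2$. By continuity, the infimum over $c>0$ equals the infimum over $c\ge0$. ∎

## C Proof of Theorem 5.1

Choose a $G$-orthonormal basis $(e_j)$ of $\operatorname{range}G$ with $G_Me_j=\lambda_jGe_j$. Write $M_j=M(r_{e_j})$ and $L_j=L(r_{e_j})$. These statistics are mutually $\Gamma$-orthogonal, with $\sigma(M_j)^2=\lambda_j$ and $\sigma(L_j)^2=1-\lambda_j$.

**(a)** Write $r^\star=r_{\mu^\star}$ and $W=U-F(r^\star)$. By Lemma 4.1(b), $W$ is orthogonal to every $M_j$. Equation (2) therefore gives
$$\mu^\circ-\mu^\star=\sum_j\Gamma(W,L_j)\,e_j\pmod{\ker G}.$$
By Bessel's inequality,
$$\sigma(M(r^\circ-r^\star))^2=\sum_j\lambda_j\Gamma(W,L_j)^2\le\max_j\lambda_j(1-\lambda_j)\,\sigma(W)^2 .$$
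Equality holds for $W=L_j$ at a maximizing index. This choice is faithful by Lemma 4.1(a).

**(b)** If every $\lambda_j$ is $0$ or $1$, then each $r_{e_j}$ is null or luck-free. Elements of $\ker G$ are both, so every reward splits.

Conversely, suppose $0<\lambda_j<1$ and $e_j=e'+e''$ with $G_Le'=0$ and $G_Me''=0$. Then
$$(1-\lambda_j)\,e'^\top Ge_j=e'^\top G_Le_j=0,\qquad\lambda_j\,e''^\top Ge_j=e''^\top G_Me_j=0.$$
This gives $e_j^\top Ge_j=0$, a contradiction.

When $\Lambda=0$, part (a) shows that $r^\circ-r^\star$ is null. Hence $r^\circ$ is non-null and $G\mu^\circ\ne0$. Theorem 4.2, Lemma 4.1(c) and $G_M\preceq G$ give (3).

**(c)** Choose $j$ with $0<\lambda_j<1$, and take
$$r^\star=r_{e_j},\qquad U=M_j-\frac{1+\lambda_j}{1-\lambda_j}L_j .$$
Then $r^\star$ is non-null and $U$ is faithful. Moreover,
$$\Gamma(\Psi,U)=\lambda_jGe_j-(1+\lambda_j)Ge_j=-Ge_j.$$
Theorem 4.2 gives (4). ∎

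## D Proof of Theorem 5.2

### D.1 Independent actions

Under i.i.d. logging, $Q_r$ depends only on $(s,a)$. Let $V(s)=\sum_a\pi_0(a)Q_r(s,a)$ and $r'=V-PV$. Then $Q_{r'}=V$ up to a constant, so $r'$ has zero skill.

For $r-r'$, the Poisson solution is $Q_r-V$ up to a constant. Its action average is constant, so $v_t$ is constant and $r-r'$ is luck-free. Theorem 5.1(b) proves part (a).

### D.2 A base model with positive leakage

Now suppose that logging is not i.i.d. Consider models with states $x\in\mathbb O$ and
$$x_{t+1}\sim p(\cdot\mid a_t)>0,\qquad\Phi(o\mid x)=\tfrac12\mathbf 1\{o=x\}+\tfrac1{2|\mathbb O|}.$$
For $t\ge1$, the belief is $b_t=b(\cdot\mid a_{t-1},o_t)$, where $b(x\mid a,o)\propto p(x\mid a)\Phi(o\mid x)$. Since $\Phi$ is invertible, for each $a$ the vectors $b(\cdot\mid a,o)$ form a basis of $\mathbb R^{\mathbb O}$.

Given all observations and actions, the states $x_t$ are independent with laws $b_t$. Thus hindsight and online scores coincide in these models. Also, $m_t$ and $l_t$ are functions of finite windows, so zero variance means that they vanish identically.

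We choose $p$ so that $\Lambda>0$. There are two cases.

**Case 1: $\pi_0(a^1\mid\xi,o^1)$ depends on $\xi$ for some $o^1,a^1$.** Take $p$ uniform. Observations are then i.i.d. under every policy, and $\langle b_t,r(\cdot,a_t)\rangle$ ranges over all functions $\rho(o_t,a_t)$. Such a reward is null only if $\rho$ does not depend on the action.

Suppose $\Lambda=0$. By Theorem 5.1(b), some reward
$$\rho(o,a)=\mathbf 1\{o=o^1,a=a^1\}-\rho_0(o)$$
is luck-free. Shifting $\rho_0$, we may take its stationary mean to be zero.

Transitions do not depend on the state, so $\mathsf P_0Q_r$ is a function $f(\xi)$, and $q_t=\rho(o_t,a_t)+f(\xi_t)$. Write $\xi oa$ for the updated window. The condition $l_t=0$ reads
$$f(\xi)=\sum_a\pi_0(a\mid\xi,o)\big[\rho(o,a)+f(\xi oa)\big]\quad\text{for all }\xi,o.\tag{10}$$

For $o\ne o^1$, this says $f=-\rho_0(o)+\mathsf P_of$, where $\mathsf P_o$ is the window kernel with the observation held at $o$. Its $k$th power has a positive column and so strictly contracts oscillation. Hence $f$ is constant.

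Taking $o=o^1$ in (10) now gives $\pi_0(a^1\mid\xi,o^1)=\rho_0(o^1)$ for every $\xi$, a contradiction.

**Case 2: $\pi_0=\pi_0(a\mid o)$ depends on $o$ alone.** Choose $u:\mathbb A\to\mathbb R$ such that $\bar u(o)=\sum_a\pi_0(a\mid o)u(a)$ is nonconstant. Let $p(\cdot\mid a^1)$ be uniform for one action $a^1$. For the other actions $a$, take $p(\cdot\mid a)$ so close to a point mass that the posteriors $b(\cdot\mid a,o)$ are within total variation $1/4$ of one another.

Here Poisson solutions are functions of $(x,a)$. Every such function $Q$ occurs up to a constant, for the reward $Q-\mathsf P_0Q$. Because the beliefs span, null rewards are exactly those with $Q=V(x)$.

Suppose $\Lambda=0$. Then $Q=u(a)-V(x)$ is luck-free for some $V$. This means that
$$\bar u(o)-\langle b(\cdot\mid a,o),V\rangle$$
does not depend on $o$, for each $a$. For $a=a^1$, this gives $\operatorname{osc}\bar u=\frac12\operatorname{osc}V$. For any other action, it gives $\operatorname{osc}\bar u\le\frac14\operatorname{osc}V$. Hence $\bar u$ is constant, a contradiction.

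### D.3 Reduction to a product statistic

Fix a base model with $\Lambda>0$ and an index $j$ with $0<\lambda_j<1$. The projection of $L_j$ is $(1-\lambda_j)r_{e_j}$, which is non-null.

Put $J=k+1$. Each increment of $L_j$ is a function of the last $J$ pairs $(a_{t-1},o_t)$, and it has conditional mean zero over the final observation. The conditional law of that observation depends only on the preceding action. Up to $O(1)$, $L_j$ is therefore a linear combination of statistics
$$W_T=\sum_{t=0}^{T-J}\ \prod_{i=1}^J\hat f_i(a_{t+i-1},o_{t+i}),\qquad\mathbb E[\hat f_J(a_t,o_{t+1})\mid a_t]=0 .$$
By linearity, one such $W$ has a non-null projection $r_1(x,a)$.

Since the beliefs form a basis, we can write
$$\hat f_i(a,o)=\sum_xb(x\mid a,o)f_i(a,x).$$
The centering of $\hat f_J$ then gives $\sum_xp(x\mid a)f_J(a,x)=0$. Rescaling $W$ and $r_1$, we may assume $|f_i|\le\eta$ for any prescribed $\eta\in(0,1)$.

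### D.4 A hidden shift register

Enlarge the state to $(x,z)$ with $z\in\{\pm1\}^J$. Initially $z$ is uniform and independent of $x$. Observations still depend only on $x$. With the convention $z'^{\,J+1}=1$, set
$$P(x',z'\mid x,z,a)=2^{-J}p(x'\mid a)\prod_{i=1}^J\big(1+z^iz'^{\,i+1}f_i(a,x')\big).$$
Summing over $z'$ leaves $p(x'\mid a)(1+z^Jf_J(a,x'))$, which sums to one over $x'$. Thus $P$ is a positive kernel.

Also $P\ge(1-\eta)^J2^{-J}p(x'\mid a)$. Hence $\kappa_P\ge(1-\eta)^J$, and $\alpha\le4J\eta<\alpha_0$ for small $\eta$.

Averaging over $z$ gives
$$2^{-J}\sum_zP(x',z'\mid x,z,a)=2^{-J}p(x'\mid a),\tag{11}$$
$$2^{-J}\sum_zz^iP(x',z'\mid x,z,a)=2^{-J}p(x'\mid a)\,f_i(a,x')\,z'^{\,i+1}.\tag{12}$$

By (11) and induction, under every policy the process $(x,o,a)$ has its base-model law, and $z_t$ is uniform given this process through time $t$. Tabular filter features therefore span the same statistics as in the base model, and $r_1$ remains non-null. The reward $r_0(x,z,a)=z^1$ has filter return zero.

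Applying (12) for $i=1,\dots,J$, and then (11), gives
$$\mathbb E[z_t^1\mid x_{0:T},\mathcal F_T^-]=\prod_{i=1}^Jf_i(a_{t+i-1},x_{t+i})\qquad(t+J\le T).$$
The conditional expectation is zero when $t+J>T$. Conditional independence of the $x_t$ now shows that the hindsight score of $r_0$ is $W$. The hindsight score of $r_1$ is still $F(r_1)$.

Take
$$r^\star=2r_0-r_1.$$
Its filter return is $-F(r_1)$, so it is non-null. Its hindsight score is $2W-F(r_1)$, whose projection is $2r_1-r_1=r_1$. Since $F(r_1)=F(-r^\star)$, the reward $-r^\star$ solves (2).

The informed score has the same covariance with every observable statistic as its conditional expectation, the hindsight score. It therefore has the same projection. Theorem 4.2 gives (4) for both annotators. ∎

## E Proof of Theorem 6.1

It suffices to treat $\delta\le\delta_0$ for a small constant $\delta_0$, because the infimum in the theorem never exceeds $\|\mu^\star\|_2$. In this range, the Hölder and additivity constants of $\Psi$ are uniform over the learned kernels.

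Replacing $P$ by $\tilde P$, or $\Phi$ by $\tilde\Phi$, moves a belief by at most $2\delta$ in $d_H$. Birkhoff's contraction therefore gives
$$d_H(\tilde b_t,b_t)\le\varrho\,d_H(\tilde b_{t-1},b_{t-1})+4\delta,$$
so $\|\tilde b_t-b_t\|_1\le C\delta$ along every history. The Poisson solution depends smoothly on a primitive transition matrix, so $\|\tilde Q_\phi-Q_\phi\|_\infty\le C\delta$. Thus the increments of $\Psi-M(\phi)$ are bounded by $C\delta$.

Both $\Psi$ and $M(\phi)$ are action martingales under the true logging law, because both are centered using $\pi_0$. Orthogonality of increments gives
$$\sigma\big(\mu^\top\Psi-M(r_\mu)\big)\le C\delta\|\mu\|_2 .$$
In particular, $G=\Gamma(\Psi,\Psi)\succeq G_M/2$ when $\delta_0$ is small.

By Lemma 4.1(b), $\Gamma(\Psi,U)=\Gamma(\Psi,M(r^\star))$. Therefore $(\mu^\circ-\mu^\star)^\top\Psi$ is the orthogonal projection of $M(r^\star)-\mu^{\star\top}\Psi$ onto the span of $\Psi$. It follows that
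$$\|\mu^\circ-\mu^\star\|_G\le\sigma\big(M(r^\star)-\mu^{\star\top}\Psi\big)\le C\delta\|\mu^\star\|_2 .$$
None of these estimates depends on $U$ or $g$. For small $\delta_0$, they also give $\mu^\circ\ne0$.

Theorem 4.2 now applies, with a constant that is uniform over the learned kernels by Lemma B.1. The triangle inequality and $G\succeq G_M/2$ complete the proof. ∎
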